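# Correlation in Drift-Diffusion Races: What Time-Varying Drifts Can Hide and What a Nudge Reveals

Claude

*Autonomous unpublished manuscript*

## Abstract

A choice among several actions is often modeled as a race of diffusions, which are assumed independent for tractability. We determine what this assumption costs when the drifts are arbitrary bounded functions of time on a finite window. Let the noise have a nonsingular correlation matrix $(\rho_{ij})$, and let the thresholds be $u_i$. If $\rho_{ij}u_i<u_j$ for all $i\ne j$, we characterize the attainable joint laws of choice and response time by an explicit condition that does not involve the correlations. Every such race therefore has exactly the law of a unique independent race with bounded drifts, and conversely. If $\rho_{ij}u_i>u_j$ for some pair, no independent race with bounded drifts has the same law. The borderline case remains open. Finally, a nudge with a power-law onset that affects only one option identifies that option's correlation with every other.

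## 1. Introduction

People rarely weigh one action in isolation. A user may open either of two apps, and a shopper may buy one of several similar products. The urges to take these actions plausibly share noise, and all of them respond to a stream of external signals.

Grivol, Halaburda and Tuzhilin (2026) describe such signals by a bounded time-varying drift in a single-boundary Drift-Diffusion Model (DDM). Their extension to several actions treats the evidence processes as independent, and they leave the status of that assumption open. They also omit the implicit "No-Go" boundary, relying on the flexible drift to compensate.

Both choices raise the same question: which response distributions can bounded drifts produce? We study it for the exact diffusion, with no high-threshold approximation. Our contributions are the following.

1. **The exact range of the model.** For nonsingular correlations with $\rho_{ij}u_i<u_j$, we give a necessary and sufficient condition for a law of choice and time to come from bounded drifts (Theorem 3.3). The condition is the same for all these correlation matrices, so independence loses nothing. The implicit boundary can also be removed exactly (Corollary 3.6).

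2. **Where independence fails.** If $\rho_{ij}u_i>u_j$ for some pair, no choice of thresholds and bounded drifts gives an independent race the same law (Theorem 3.5).

3. **Identification by nudging.** Nudge option $j$ alone, with a power-law onset. After a short time $h$, the ratio of responses lost by option $i$ to responses gained overall is $h^{\gamma+o(1)}$, where $\gamma=\pi/(2\arccos(-\rho_{ij}))$ (Theorem 4.1).

## 2. Background and Previous Work

In a race model, each option has an accumulator, and the first to reach its threshold determines the response. Bogacz et al. (2006) compare independent races with coupled architectures, and Moreno-Bote (2010) studies partially correlated integrators. The two-boundary DDM is the perfectly anticorrelated race. Gomez et al. (2007) found that Go/No-Go data favor an unobserved second boundary when the drift is constant in time.

### 2.1. Related work

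Three lines of research are close to ours.

First, dependent competing risks can be represented by independent latent times (Tsiatis, 1975; Marley & Colonius, 1992). Jones and Dzhafarov (2014) show that sufficiently unrestricted accumulator models fit any response data. These results do not make the latent times first-passage times of diffusions with bounded drift. By Theorem 3.5, they sometimes cannot be.

Second, the inverse first-passage problem for one Brownian motion has a unique semicontinuous solution (Anulova, 1980; Chen et al., 2011; Ekström & Janson, 2016). Such a boundary need not correspond to any drift. The closest regularity theorem is that of Chen, Chadam and Saunders (2021). They obtain a $C^\alpha$ boundary from a $C^{\alpha+1/2}$ distribution function for non-integer $\alpha>1/2$, assuming among other things a positive density at time zero. Bounded drift is the excluded Lipschitz endpoint, and a positive threshold makes the density vanish at zero. We obtain an exact criterion in this setting, for any number of correlated processes.

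Third, covariates can identify dependence between competing risks under structural assumptions (Heckman & Honoré, 1989). Theorem 4.1 is in this spirit. Its exponent comes from the classical heat kernel of a wedge (Iyengar, 1985).

## 3. Model

Fix a window $[0,T]$ and $n\ge1$ options. Let $B$ be a Brownian motion from $0$ with covariance $t\Sigma$, where $\Sigma=(\rho_{ij})$ is positive definite with unit diagonal. The evidence for option $i$ is

$$Z_i(t)=\int_0^t\mu_i(s)\,ds+B_i(t).$$

The drifts $\mu_i$ are deterministic, measurable and bounded. They include the effect of a given history of external signals. Given thresholds $u_i>0$, let $\tau$ be the first time that some $Z_i$ reaches $u_i$, and let $Y$ be that index. We call this a **$(\Sigma,u)$-race**. Its **law** is the family of measures

$$\nu_i(dt)=P(\tau\in dt,\ Y=i),\qquad 0<t\le T.$$

**Definition 3.1.** The pair $(\Sigma,u)$ is *unshadowed* if $\rho_{ij}u_i<u_j$ for all $i\neq j$. It is *shadowed* if $\rho_{ij}u_i>u_j$ for some $i\ne j$.

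Noise that carries $Z_i$ quickly to $u_i$ carries $Z_j$ to about $\rho_{ij}u_i$. Shadowing means that option $j$ then responds first. A race is unshadowed whenever its thresholds are equal, or none of its correlations is positive.

### 3.1. Main Characterization

**Definition 3.2.** Measures $\nu_1,\dots,\nu_n$ on $(0,T]$ are *$u$-admissible* if:

- their total mass is less than one;
- each $\nu_i$ has a continuous, strictly positive density $p_i$ on $(0,T]$;
- each function
$$\Lambda_i(t)=-2t\log\int_0^t\sqrt{\frac{t}{t-s}}\;p_i(s)\,ds$$
extends to a Lipschitz function on $[0,T]$ with $\Lambda_i(0)=u_i^2$.

**Theorem 3.3.** *Let $(\Sigma,u)$ be unshadowed. A family of measures is the law of a $(\Sigma,u)$-race if and only if it is $u$-admissible. The drifts that produce it are unique almost everywhere.*

All proofs are in the Appendix. Since admissibility does not involve $\Sigma$, one correlation structure can be exchanged for another.

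**Corollary 3.4.** *Let $(\Sigma,u)$ and $(\tilde\Sigma,u)$ be unshadowed; for instance, $\tilde\Sigma=I$. Every $(\Sigma,u)$-race has the same law as exactly one $(\tilde\Sigma,u)$-race. Their drifts differ by bounded functions that are continuous on $(0,T]$.*

Thus a jump in a drift, such as the arrival of a notification, has the same time and size in both models. Riemann integrability of the drifts, which Grivol et al. also require, is preserved. The exchange fails under shadowing.

**Theorem 3.5.** *If $(\Sigma,u)$ is shadowed, then no $(\Sigma,u)$-race has the law of an independent race with bounded drifts, whatever the thresholds of the latter.*

The characterization also settles the role of the implicit boundary.

**Corollary 3.6.** *Consider one accumulator with bounded drift and threshold $u$. Suppose the trial ends silently if the evidence first meets a Lipschitz lower boundary $l$, with $l(0)<0$ and $l<u$ on $[0,T]$. There is a unique bounded drift for which the single-boundary model with threshold $u$ has exactly the same law of Go responses on $(0,T]$.*

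## 4. Recovering Correlation from a Targeted Nudge

Corollary 3.4 lets every drift adjust. An intervention that is known to affect only one option removes this freedom.

Fix $t_0\in(0,T)$ and an option $j$. A *targeted nudge* leaves the other drifts unchanged and adds to $\mu_j$ a bounded function $\psi$ that vanishes before $t_0$. We assume a power-law onset: for some $a\ge0$ and $c,C>0$,

$$c(t-t_0)^a\le\psi(t)\le C(t-t_0)^a$$

on an interval just after $t_0$. Write $P'$ for probabilities under the nudge. Define the lift and the diversion from option $i$ by

$$\Delta(h)=P'(\tau\le t_0+h)-P(\tau\le t_0+h),$$
$$\Delta_i(h)=P(\tau\le t_0+h,\,Y=i)-P'(\tau\le t_0+h,\,Y=i).$$

**Theorem 4.1.** *Apply a targeted nudge to any $(\Sigma,u)$-race. As $h\downarrow0$, we have $\Delta(h)=h^{3/2+a+o(1)}$, and for each $i\neq j$,*

$$\gamma_{ij}:=\lim_{h\downarrow0}\frac{\log\big(\Delta_i(h)/\Delta(h)\big)}{\log h}=\frac{\pi}{2\arccos(-\rho_{ij})}.$$

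*Hence $\rho_{ij}=-\cos\big(\pi/(2\gamma_{ij})\big)$.*

The formula requires no knowledge of the drifts, the thresholds, or the strength and onset exponent of the nudge. An independent race always has $\gamma_{ij}=1$. It can therefore fit the observed law perfectly and still predict the wrong order of magnitude for the early diversion.

## 5. Conclusion

With freely varying bounded drifts, independence costs nothing in describing an unshadowed race, and it cannot describe a shadowed one. For predicting targeted interventions, correlation matters in both cases. We have not decided whether an independent representation exists when $\max_{i\ne j}(\rho_{ij}u_i-u_j)=0$. Our results concern exact laws and give no finite-sample rates.

# A. Proofs

| Symbol | Description |
|---|---|
| $b_i(t)=u_i-\int_0^t\mu_i$ | Boundary that $B_i$ must reach |
| $\mathcal B_M$ | Vectors of $M$-Lipschitz boundaries with $b(0)=u$, in the uniform norm |
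| $\phi_h(x)$ | $N(0,h)$ density; primes denote $x$-derivatives |
| $\beta$ | An auxiliary standard Brownian motion |
| $\theta_{ij}=\arccos(-\rho_{ij})$ | Angle between two faces, in $(0,\pi)$ |
| $\kappa_{ij}=1+\pi/(2\theta_{ij})$ | Corner exponent, always greater than $3/2$ |

By Girsanov's theorem, $\tau$ has no atoms, there are almost surely no ties, and a boundary that is touched is crossed immediately. Hence $(\tau,Y)$ converges almost surely when boundaries converge in $\mathcal B_M$. We often use the bound

$$|\phi_h^{(m)}(x)|\le C_{m,\varepsilon}(h+x^2)^{-(m+1)/2}e^{-x^2/(2(1+\varepsilon)h)}.\tag{1}$$

Fix $i$. By the strong Markov property, the density of $B_i(t)$ on $\{\tau>t\}$ is

$$q(t,x)=\phi_t(x)-v(t,x)-w(t,x),\tag{2}$$

where

$$v=\int_0^t\phi_{t-s}(x-b_i(s))\,\nu_i(ds),\qquad w=E\big[\phi_{t-\tau}(x-B_i(\tau));\ \tau<t,\ Y\ne i\big].$$

It vanishes for $x>b_i(t)$. The other options enter (2) only through $w$, which we estimate first.

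## A.1. Four lemmas

For $j\ne i$, let $\Xi$ be a linear image of $(Z_i-u_i,Z_j-u_j)$ whose noise is standard planar Brownian motion. The negative quadrant becomes a wedge $\mathcal W$ with vertex $0$ and angle $\theta=\theta_{ij}$. Write $\kappa=\kappa_{ij}$. Let $\mathcal C(t,h)$ be the event that $\Xi$ stays in $\mathcal W$ before time $t-h$ and comes within $\sqrt h$ of the vertex during $[t-h,t]$.

**Lemma A.1 (Corners).** *Let $0<\lambda<\kappa$. There is $C=C(\lambda,\Sigma)$ such that, for $b\in\mathcal B_M$ and $h\le\ell\le\min(t,M^{-2})$,*

$$P(\mathcal C(t,h))\le C(h/\ell)^\lambda\exp\Big(-\frac{|E\,\Xi_{t-\ell}|^2}{2t+C\ell}\Big).$$

*Proof.* Without drift, the killed transition density between points $x=(r,\vartheta)$ and $y=(r',\vartheta')$ of the wedge is (Iyengar, 1985)

$$\frac{2}{\theta s}e^{-(r^2+r'^2)/2s}\sum_{m\ge1}I_{m\pi/\theta}\Big(\frac{rr'}s\Big)\sin\frac{m\pi\vartheta}\theta\sin\frac{m\pi\vartheta'}\theta.\tag{3}$$

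Since $I_\alpha(z)\le (z/2)^\alpha e^z/\Gamma(\alpha+1)$, this is at most $Cs^{-1}(r'/\sqrt s)^{\pi/\theta}e^{-r^2/4s}$ when $r'\le\sqrt s$. For larger $r'$, bound it by the free kernel.

From $y$, the probability of coming within $\sqrt h$ of the vertex in time $h$ is at most $Ce^{-|y|^2/4h}$. For $h\le\ell/2$, integration over $y$ with $s=\ell-h$ gives, for the driftless process started at $x$,

$$P_x(\mathcal C(\ell,h))\le C(h/\ell)^\kappa e^{-c|x|^2/\ell}.\tag{4}$$

For $\ell/2<h\le\ell$, (4) is a Gaussian tail bound.

Now restore the drift on $[t-\ell,t]$. As $M^2\ell\le1$, each moment of the Girsanov density is bounded independently of $M$. Hölder's inequality gives (4) with $\lambda$ in place of $\kappa$ and new constants. Finally, integrate over the Gaussian law of $x=\Xi_{t-\ell}$. ∎

On $\{\tau<t,\ Y\ne i\}$, put $D=b_i(t)-B_i(\tau)$ and $k=t-\tau+D^2$. Define

$$H_m(t)=E\big[\phi^{(m)}_{t-\tau}(D);\ \tau<t,\ Y\ne i\big],\qquad m=0,1,2.$$

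**Lemma A.2 (Cross terms).** *There are $\lambda>3/2$ and $C$, depending only on $\Sigma$, such that for $b\in\mathcal B_M$,*

$$P(\tau<t,\ Y\neq i,\ k\le r)\le C\big(r/\min(t,M^{-2})\big)^\lambda.\tag{5}$$

*Each $H_m$ is jointly continuous in $(t,b)\in(0,T]\times\mathcal B_M$ and is the limit of $\partial_x^mw$ as $x\downarrow b_i(t)$. The function $H_0$ is locally absolutely continuous, with $H_0'=\frac12H_2+b_i'H_1$. If $(\Sigma,u)$ is unshadowed, there is $c>0$ such that, uniformly on $\mathcal B_M$ for small $t$,*

$$|H_m(t)|\le e^{-(u_i^2+c)/2t}.\tag{6}$$

*Proof.* If $Y=j$ and $k\le r\le M^{-2}$, then $Z_j(\tau)=u_j$ and $|Z_i(\tau)-u_i|\le2\sqrt r$. So $\mathcal C(t,Cr)$ occurs, provided $Cr\le t$. Lemma A.1 gives (5), which is trivial for larger $r$.

It follows that $k^{-3/2}$ is uniformly integrable for $b\in\mathcal B_M$ and $t$ bounded away from zero. With (1), this gives continuity. It also gives the one-sided limits, because $D\ge-M(t-\tau)$ implies $t-\tau+(D+y)^2\ge ck$ for $y\ge0$. For the derivative, differentiate on each path, where $B_i(\tau)<b_i(\tau)$, and apply Fubini's theorem.

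For (6), fix $j\ne i$, write $\rho=\rho_{ij}$, and take $\ell=\varepsilon t$. By Lemma A.1, the event $\{Y=j,\ Ck\le\ell\}$ contributes at most

$$C\ell^{-3/2}\exp\big(-|E\,\Xi_{t-\ell}|^2/((2+C\varepsilon)t)\big).$$

As $t\to0$, we have $|E\,\Xi_{t-\ell}|^2\to u_i^2+(u_j-\rho u_i)^2/(1-\rho^2)>u_i^2$. This part therefore satisfies (6) when $\varepsilon$ is small.

On the rest of $\{Y=j\}$, the prefactor in (1) is $O(t^{-3/2})$. With $z=u_i/t$ and $h=t-\tau$,

$$-\frac{D^2}{2(1+\varepsilon)h}\le-zD+\frac{(1+\varepsilon)z^2h}2\le\Big[zB_i(\tau)-\frac{z^2\tau}2\Big]+Mu_i-\frac{(1-\varepsilon)u_i^2}{2t}.$$

The bracket is the log-density of a change of measure that gives $B_j$ the drift $\rho z$. By time $t$, this drift has added at most $\max(\rho,0)u_i<u_j$. Under the new measure, $\{\tau<t,\ Y=j\}$ thus has probability at most $e^{-c_0/t}$, with $c_0>0$ independent of $\varepsilon$. Taking $\varepsilon$ small proves (6). ∎

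The constants in the next two lemmas do not depend on $M$.

**Lemma A.3 (Spreading).** *Fix $s_0>0$. Suppose all $\nu_j$ have densities bounded by $\bar p$ on $(0,t^*]$. For $t\in[s_0,t^*]$, $x\in\mathbb R$ and $0<\varepsilon\le1/4$,*

$$P\big(t-h\le\tau\le t,\ Y\ne i,\ |B_i(\tau)-x|\le\sqrt h\big)\le Ch^{3/2-\varepsilon}.\tag{7}$$

*On $[s_0,t^*]\times\mathbb R$, the functions $w$ and $w_x$ are continuous and bounded by $C$, and*

$$|w_x(t,x)-w_x(s,y)|\le C(|t-s|+|x-y|^2)^{1/4}.$$

*The constants depend only on $\Sigma,T,s_0,\bar p,\varepsilon$.*

*Proof.* We may assume $h$ is small and restrict to $Y=j$. Subtract $zs/t$ from $B_i(s)$, where $0\le z\le1$. This leaves $\tau$ and $Y$ unchanged and lowers $B_i(\tau)$ by $z\tau/t$.

As $z$ runs through the multiples of $5\sqrt h$, the images of our event are disjoint subsets of $\{t-h\le\tau\le t,\ Y=j\}$. On $\{|B(t)|\le K\}$, the Cameron–Martin density of each shift is at least $e^{-C(1+K)}$. The probability in question is therefore at most

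$$P(|B(t)|>K)+Ce^{CK}\sqrt h\cdot\bar ph.$$

Taking $K=(\log(1/h))^{2/3}$ proves (7).

Now take $\varepsilon=1/4$ and decompose the law of $(\tau,B_i(\tau))$ into dyadic shells around $(t,x)$. The shell at parabolic distance $r$ has mass $O(r^{5/2})$. On it, the kernel of $w_x$ is $O(r^{-2})$. Moving $(t,x)$ a parabolic distance $\delta\le r/4$ changes that kernel by $O(\delta r^{-3})$. Summing over shells gives boundedness and the modulus $O(\delta^{1/2})$. The same argument applies to $w$. ∎

Let $\Pi(t,x;h)=P\big(x+\beta_s<b_i(t-s)\text{ for all }s\le h\big)$.

**Lemma A.4 (Lower bound).** *Fix $t_1>0$, $h\le t_1/2$ and $0<s_1\le t_1/4$. Let $t\in[t_1,T]$. Suppose that, for every $j$, $|b_j|\le L$ on $[0,t]$ and $b_j\ge u_j/2$ on $[0,s_1]$. Then*

$$q(t,x)\ge c\,\Pi(t,x;h)\quad\text{for a.e. }x\in[-L-1,b_i(t)),$$

*where $c>0$ depends only on $\Sigma,u,T,t_1,s_1,h,L$.*

*Proof.* Read $B_i$ backwards from $(t,x)$ for time $h$, as $x+\beta$. In computing $q$, this path carries the weight $\phi_{t-h}(x+\beta_h)$.

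Avoiding $b_i$ and reaching $-L-2$ are both decreasing events of the path. Such events are positively correlated under Wiener measure (Barbato, 2005). So, with probability at least $c\Pi$, the path reaches $-L-2$ before time $h$ and before meeting $b_i$. With conditional probability at least $c$, it then stays in $[-L-3,-L-1]$, where the weight is bounded below.

The remaining part of $B_i$ is a bridge on $[0,t-h]$. Write $B_j=\rho_{ij}B_i+N_j$, where $N$ is a nondegenerate Brownian motion independent of $B_i$. With probability at least $c$, the bridge follows a thin tube that descends into $(-L-4,-L)$ during $[0,s_1]$ and stays there. Independently, with probability at least $c$, every $N_j$ follows a thin tube that descends faster and stays below $-2L-4$. On these events no boundary is met. ∎

## A.2. Theorem 3.3: necessity

Let $b\in\mathcal B_M$ and drop the index $i$. Inside integrals, write $h=t-s$ and $d=b(t)-b(s)$. Set

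$$A(t)=\int_0^t\phi_h(0)\,\nu(ds),\qquad J(t)=\int_0^t[\phi_h(0)-\phi_h(d)]\,\nu(ds).$$

Then $\Lambda=-2t\log(\sqrt{2\pi t}\,A)$.

Let $x\downarrow b(t)$ in (2). Fatou's lemma gives $A\le e^{M^2t/2}\phi_t(b(t))$. Dominated convergence then gives a version of Fortet's (1943) equation:

$$\phi_t(b(t))=A-J+H_0.\tag{8}$$

The kernel of $J$ lies between $0$ and $\frac12M^2h\phi_h(0)$. Its $t$-derivative is $\frac12[\phi_h''(0)-\phi_h''(d)]-b'(t)\phi_h'(d)$, which is bounded in absolute value by $2M^2\phi_h(0)$. Hence $J$ is absolutely continuous, and

$$0\le J\le\frac{M^2}4\int_0^tA\le\frac{M^2t}2A,\qquad |J'|\le2M^2A.\tag{9}$$

By (8), (9) and Lemma A.2, $A$ is Lipschitz on $[0,T]$ with $A(0)=0$. Abel inversion shows that $\nu$ has the density

$$p(t)=2\int_0^t\phi_h(0)A'(s)\,ds,\tag{10}$$

which is Hölder continuous of order $1/2$.

**Behavior at zero.** Put $\Theta=A/\phi_t(b(t))$. By (6), (8) and (9), $\Theta=1+O(t)$ and

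$$\Theta'=\frac{J'-H_0'}{\phi_t(b(t))}-(\Theta-1)\frac{d}{dt}\log\phi_t(b(t))=O(1/t).$$

So $\Lambda=b^2-2t\log\Theta$ is Lipschitz near zero, with limit $u^2$. It is Lipschitz elsewhere because $A$ is positive and Lipschitz.

**Positivity.** We use the jump relation for heat potentials (Cannon, 1984). For Lipschitz $b$ and continuous $p$, the potential $v$ is continuous, and $v_x$ extends continuously to each side of the graph. Its limits from above and from below are $\int_0^t\phi_h'(d)p(s)\,ds\mp p(t)$.

By Lemma A.3, $w_x$ is continuous across the graph. Since $q=0$ above the graph, we obtain (compare Peskir, 2002)

$$p(t)=-\phi_t'(b(t))+H_1+\int_0^t\phi_h'(d)p(s)\,ds,\qquad -q_x(t,b(t)-)=2p(t).\tag{11}$$

For small $y>0$, Lemma A.4 gives

$$q(t,b(t)-y)\ge cP(\beta_s<y-Ms\text{ for all }s\le h)\ge c'y.$$

Thus $p(t)>0$. Finally, $P(\tau>T)>0$, so the law is admissible. ∎

We record one more identity. Differentiating (8) and substituting (11) gives, almost everywhere,

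$$\mu p=A'+R,\tag{12}$$

where

$$R=\tfrac12\big(Q+H_2-\phi_t''(b(t))\big),\qquad Q=\int_0^t[\phi_h''(d)-\phi_h''(0)]\,p(s)\,ds.$$

The kernel of $Q$ is $O(d^2h^{-5/2})$. Hence $R$ is continuous on $(0,T]$.

## A.3. Theorem 3.3: uniqueness

We adapt the barrier argument of Loynes (1970). Suppose $b$ and $\tilde b$ produce the same law. Run them, and $b^*=\min(b,\tilde b)$, on the same noise, so that $\tau^*=\min(\tau,\tilde\tau)$.

If the starred race chooses $i$ at a time when $b_i\le\tilde b_i$, the race with $b$ chooses $i$ at that time. At other times, the race with $\tilde b$ does. Hence $\nu_i^*\le\nu_i$ for every $i$. As $\tau^*\le\tau$ and $\tau^*\le\tilde\tau$, this forces $\tau\wedge T=\tau^*\wedge T=\tilde\tau\wedge T$ almost surely.

If $b_i(t)<\tilde b_i(t)$ for some $t<T$, then with positive probability $B$ stays below $\tilde b$ on $[0,T]$ while $B_i(t)>b_i(t)$. This is a contradiction. By symmetry, $b=\tilde b$. ∎

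## A.4. Theorem 3.3: sufficiency

Let $(p_i)$ be admissible. Then $A_i=(2\pi t)^{-1/2}e^{-\Lambda_i/2t}$ is Lipschitz and vanishes at zero. By (10), each $p_i$ is Hölder continuous of order $1/2$ on $[0,T]$.

For a trial boundary vector $b$, we compute $A$, $J$ and $Q$ from the *target* densities, and $H_m$ from the *actual* race with boundaries $b$. The actual densities are denoted $p^b$. All formulas apply coordinatewise.

**Step 1: an initial interval.** Let $M_1$ exceed the Lipschitz constants of all the $\sqrt{\Lambda_i}$ near zero by one. On $\mathcal B_{M_1}$ over $[0,t_1]$, define

$$\mathcal Tb=\big(\Lambda-2t\log(1-r)\big)^{1/2},\qquad r=(J-H_0)/A.$$

For small $t$, we have $u^2/(4t^2)\le A'/A\le u^2/t^2$, and so $\int_0^tA\le4t^2A/u^2$. By (6) and (9), $r=O(t^2)$ and $r'=O(1)$, uniformly in $b$. Therefore $(\mathcal Tb)'=(\sqrt\Lambda)'+O(t)$.

For small $t_1$, the map $\mathcal T$ thus sends the compact convex set $\mathcal B_{M_1}$ into itself. It is continuous by Lemma A.2. Schauder's theorem gives a fixed point.

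At the fixed point, both $p$ and $p^b$ satisfy (8). Put $f=p-p^b$, and use a subscript for integrals taken against $f$. Then $A_f=J_f$, so $|A_f'|\le2M_1^2\int_0^t\phi_h(0)|f(s)|\,ds$. By (10), $|f(t)|\le C\int_0^t|f|$, and hence $f=0$. We fix this $b$ on $[0,t_1]$.

**Step 2: a truncated equation.** For large $M$, consider the $M$-Lipschitz extensions of $b$ to $[0,T]$. Define

$$\mathcal Sb(t)=b(t_1)-\int_{t_1}^t\Big[\frac{A'+R}{p}\Big]_M\,ds\qquad(t\ge t_1),$$

where $[\cdot]_M$ denotes truncation to $[-M,M]$. This map is continuous by Lemma A.2 and dominated convergence. It has a fixed point $b$ by Schauder's theorem.

Let $t^*$ be the first time in $[t_1,T]$ at which some $|R_i|/p_i$ reaches $M/2$, or $T$ if there is none. Since $R(t_1)$ does not depend on $M$, we have $t^*>t_1$ for large $M$. Since $A'/p$ is bounded on $[t_1,T]$, the truncation is inactive before $t^*$ for large $M$.

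Both $p$ and $p^b$ then satisfy (12) on $[0,t^*]$, so $A_f'=\mu f-\frac12Q_f$. By (10),

$$|f(t)|\le C_M\int_0^t(t-s)^{-1/2}|f(s)|\,ds.$$

Gronwall's inequality gives $p^b=p$ on $[0,t^*]$.

It remains to prove that

$$\sup_{[t_1,t^*]}|R|=o(M)\qquad(M\to\infty).\tag{13}$$

This forces $t^*=T$ for large $M$, which proves the theorem. **From here on, constants do not depend on $M$.** Let $p_*>0$ be a lower bound for all the $p_i$ on $[t_1/2,T]$. Lemma A.3 applies with $s_0=t_1/2$.

**Step 3: the boundaries are bounded.** Put $g=-q_x$ and $U(t,x)=\int_x^\infty q(t,y)\,dy$. Itô's formula, applied to test functions of $B_i$, gives for $s<t$ and a.e. $x$

$$U(t,x)-U(s,x)=\int_s^t\big(\tfrac12g(r,x)-p(r)\big)1_{\{x<b(r)\}}\,dr-P(s<\tau\le t,\ Y\ne i,\ B_i(\tau)>x).\tag{14}$$

A lower bound on $b$ follows from $P(B_i(t)<b(t))\ge P(\tau>t)\ge1-\sum_j\int_0^Tp_j>0$.

For the upper bound we use the nondegeneracy barrier from the obstacle problem (Caffarelli, 1998). Fix $\bar t\in[t_1,t^*]$. By (14), the continuous function

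$$U(t,x)-\tfrac12p_*\big((x-\bar x)^2+\bar t-t\big)$$

is a subsolution for $\partial_t-\frac12\partial_x^2$ in the part of $[\bar t-t_1/2,\bar t]\times[\bar x-1,\bar x+1]$ below the graph. We have $U=0$ on the graph, and $U\le P(B_i(t)>x)$ everywhere. So for a large constant $\bar x$, the function is nonpositive on the parabolic boundary. It follows that $U(\bar t,\bar x)=0$, that is, $b(\bar t)\le\bar x$. Hence $|b_j|\le L$ on $[0,t^*]$ for every $j$.

**Step 4: Hölder continuity of order $1/2$.** Below the graph, $g-w_x=v_x-\phi_t'$ is a bounded solution of the heat equation. By (11), its boundary values are $2p-w_x$. Its values at time $t_1/2$ do not depend on $M$. The maximum principle and Lemma A.3 give $|g|\le C$ for $t\in[t_1/2,t^*]$.

Represent $g-w_x$ by backward Brownian motion, stopped at the graph or after time $h\le t_1/2$. The Hölder bounds on $p$ and $w_x$ give, for $t\in[t_1,t^*]$,

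$$|g(t,x)-2p(t)|\le C\,\Pi(t,x;h)+Ch^{1/4}.\tag{15}$$

Fix $h$ so that the last term is at most $p_*$. By Lemma A.4, there is a constant $K$ with $g\ge p_*-Kq$ within distance one of the graph. Integrating this differential inequality from the graph, where $q=0$, gives

$$q(t,b(t)-y)\ge cy,\qquad U(t,b(t)-y)\ge cy^2\qquad(0\le y\le1).$$

For $s<t$ in $[t_1,t^*]$, take $x=\min(b(s),b(t))$. One of $U(s,x)$ and $U(t,x)$ is zero. Since $|b|\le L$,

$$c\,|b(t)-b(s)|^2\le|U(t,x)-U(s,x)|.\tag{16}$$

By (14) and the continuity of $U$, the right side is at most $C(t-s)$. Including the fixed initial piece, we get $|b(t)-b(s)|\le C\sqrt{t-s}$ on $[0,t^*]$.

**Step 5: a better exponent.** Step 4 implies

$$\Pi(t,b(t)-y;h)\le P\big(\beta_s<C\sqrt s\text{ for }y^2\le s\le h\big)\le C(y^2/h)^{c}.$$

The last bound holds because $e^{-r/2}\beta_{e^r}$ is a stationary Ornstein–Uhlenbeck process, whose hitting times have exponential tails. Taking $h=y$ in (15) gives

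$$|g(t,b(t)-y)-2p(t)|\le Cy^{2\alpha}$$

for some $\alpha\in(0,1/8]$.

Return to (16). On $[s,t]$, the graph stays within $C\sqrt{t-s}$ of $x$. So the integral in (14) is $O((t-s)^{1+\alpha})$, and by (7) the probability in (14) is $O((t-s)^{5/4})$. Therefore

$$|b(t)-b(s)|^2\le C(t-s)^{1+\alpha}\quad\text{on }[0,t^*].$$

**Step 6: proof of (13).** Combining Step 5 with $|d|\le Mh$,

$$|Q|\le C\int_0^T\min(M^2h,h^\alpha)\,h^{-3/2}\,dh\le CM^{2-1/(1-\alpha)}=o(M).$$

By (1), (5) and (7), summing over dyadic $r\le1$,

$$|H_2|\le C+C_\varepsilon\sum_rr^{-3/2}\min\big(r^{3/2-\varepsilon},(M^2r)^\lambda\big)\le C_\varepsilon M^{2\lambda\varepsilon/(\lambda-3/2)}.$$

This is $o(M)$ for small $\varepsilon$. Finally, $\phi_t''$ is bounded for $t\ge t_1$. This proves (13). ∎

## A.5. The corollaries and Theorem 3.5

*Proof of Corollary 3.4.* Existence and uniqueness follow from Theorem 3.3. The two races share $p$ and $A$. By (12), $\mu-\tilde\mu=(R-\tilde R)/p$ almost everywhere, and this function is continuous on $(0,T]$. ∎

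*Proof of Corollary 3.6.* Regard the lower boundary as a second option with $B_2=-B_1$. We check that Section A.2 applies to option 1.

The gap $u-l$ is bounded below, so $k\ge c$ on $\{Y=2\}$. Hence $w$ is smooth near the upper graph, and no corner estimate is needed. The change of measure in Lemma A.2, with $\rho=-1$, proves (6).

For positivity, start a backward Brownian motion at $(t,b(t)-y)$, between the lines $b(t)-Ms-\delta$ and $b(t)-Ms$. For small fixed $\delta$ and $h$, this strip lies between the two boundaries for $s\le h$, and $q\ge c$ on its lower side. The path exits through that side before time $h$ with probability at least $cy$. Since $q$ solves the heat equation in the strip, $q(t,b(t)-y)\ge c'y$.

Thus the Go law is $u$-admissible. Apply Theorem 3.3 with $n=1$. ∎

*Proof of Theorem 3.5.* Suppose $\rho_{ij}u_i>u_j$. Use the inner product $x^\top\Sigma^{-1}y$, for which $B$ is standard. Let

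$$F=\{x:\ x_i=u_i,\ x_m\le u_m\text{ for all }m\}.$$

The point of the hyperplane $\{x_i=u_i\}$ closest to the origin is $u_i\Sigma e_i$. Its $j$th coordinate is $\rho_{ij}u_i$, so it lies at a distance $\delta>0$ from $F$. The distance $r$ from the origin to $F$ satisfies $r^2=u_i^2+\delta^2$.

By convexity, there is a unit linear coordinate $\xi$, orthogonal to $x_i$, with $\xi\ge\delta$ on $F$. On $\{\tau\le t,\ Y=i\}$, the point $B(\tau)$ is within $Ct$ of $F$. The Brownian motions $B_i$ and $\xi(B)$ are independent, so for small $t$,

$$\nu_i(0,t]\le P\big(\max_{[0,t]}B_i\ge u_i-Ct\big)\,P\big(\max_{[0,t]}\xi(B)\ge\delta-Ct\big)\le Ct\,e^{-r^2/2t}.\tag{17}$$

Conversely, take $x$ in the relative interior of $F$ and a small $\eta>0$. For small $t$, any path that closely follows the segment from $0$ to $(1+\eta)x$ during $[0,t]$ chooses $i$. Schilder's lower bound and (17) give $2t\log\nu_i(0,t]\to-r^2$.

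In an independent race with bounded drifts and thresholds $u'$, the reflection principle gives $\nu_i(0,t]\asymp\sqrt t\,e^{-u_i'^2/2t}$. Equality of the laws would force $u_i'=r$, and then contradict (17). ∎

## A.6. Theorem 4.1

Let $e(t)=\int_{t_0}^t\psi$, and let $\sigma$ be the first time after $t_0$ at which $Z_j\ge u_j-e$. Running both races on the same noise gives, for small $h$,

$$\Delta(h)=P(\sigma\le t_0+h<\tau),\qquad\Delta_i(h)=P(\sigma<\tau\le t_0+h,\ Y=i).$$

These are events of the path $Z$. The Girsanov density that removes $\mu$ has all positive and negative moments. By Hölder's inequality, removing $\mu$ does not change power-law exponents, so we assume $\mu=0$.

Put $\bar e=e(t_0+h)\asymp h^{1+a}$ and $\kappa=\kappa_{ij}$. It suffices to prove

$$\Delta\asymp\bar e\,h^{1/2},\qquad\Delta_i=\bar e\,h^{\kappa-1/2+o(1)}.$$

**Upper bounds.** On $\{\tau>t_0\}$, the density of $u_j-Z_j(t_0)$ at $y$ is at most $Cy$, by the reflection principle. On the event defining $\Delta$, the largest rise of $Z_j$ above $Z_j(t_0)$ during the window lies in $[y-\bar e,y]$. This has probability at most $C\bar eh^{-1/2}e^{-y^2/4h}$. Integrating over $y$ gives $\Delta\le C\bar e\sqrt h$.

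For $\Delta_i$, let $G=u_i-Z_i(\sigma)$ and fix $\lambda\in(3/2,\kappa)$. Cover the window by intervals of length $r^2$ and apply Lemma A.1 to the nudged race. For small $r$,

$$P(\sigma<\tau,\ \sigma\le t_0+h,\ G\le r)\le C(1+h/r^2)\,r^{2\lambda}.$$

At time $\sigma$, the process $\Xi$ is within $\bar e$ of the line containing face $j$ of the wedge. To exit through face $i$, it must travel a distance at least $G$ before crossing that line. By the harmonic measure of a half-disc, this has probability at most $C\bar e/G$.

For fixed $\eta>0$, values $G>h^{1/2-\eta}$ contribute less than any power of $h$. Since $2\lambda>3$, summing over dyadic $r\le h^{1/2-\eta}$ gives

$$\Delta_i\le C\bar e\,h^{(1/2-\eta)(2\lambda-1)}.$$

Now let $\eta\downarrow0$ and $\lambda\uparrow\kappa$.

**Lower bounds.** Fix a closed disc $V$ inside both the open wedge and the unit disc. By the first term of (3), a path started in $V$ stays in $\mathcal W$ for time $t_0/2$ and ends in $\sqrt h\,V$ with probability at least $ch^\kappa$. By (4) and the strong Markov property, paths that also reach radius $L$ contribute at most $\epsilon_Lh^\kappa$, where $\epsilon_L\to0$ as $L\to\infty$. Fix $L$ large.

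Each other coordinate of $Z$ is an affine function of $\Xi$ plus a residual. The residuals form a nondegenerate Brownian motion independent of $\Xi$. With positive probability, the race survives to $t_0/2$ with $\Xi\in V$, and from then on the residuals are so low that no other option can respond while $|\Xi|\le L$. So, with probability at least $ch^\kappa$, the race survives to $t_0$, the residuals stay this low, and $\Xi_{t_0}\in\sqrt h\,V$.

Let $e_0=e(t_0+h/3)$, so that $e_0\asymp\bar e=o(\sqrt h)$. Consider three successive events, all within distance $O(\sqrt h)$ of the vertex.

1. The path first comes within $e_0$ of face $j$ during $[t_0+h/3,\,t_0+h/2]$, staying at distance at least $c\sqrt h$ from face $i$. By scaling, this has probability at least $c$. By then $\sigma$ has occurred.
2. Within a further time $h/4$, its normal component retreats to distance $c'\sqrt h$ without reaching face $j$, while its independent tangential component moves less than $c'\sqrt h$. Here $c'$ is small enough that face $i$ is not met. By gambler's ruin, this has probability at least $ce_0/\sqrt h$.
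3. It then exits through face $i$ before $t_0+h$. This has probability at least $c$.

Multiplying gives $\Delta_i\ge c\,\bar e\,h^{\kappa-1/2}$.

For $\Delta$, repeat the construction with the single coordinate $Z_j$ in place of $\Xi$. By the reflection principle, surviving to $t_0$ at distance between $\sqrt h$ and $2\sqrt h$ from $u_j$ has probability at least $ch$. Replace the third event by survival until $t_0+h$. This gives $\Delta\ge c\,\bar e\sqrt h$.

Thus $\Delta=h^{3/2+a+o(1)}$ and $\Delta_i/\Delta=h^{\kappa-1+o(1)}$, where $\kappa-1=\pi/(2\theta_{ij})$. ∎
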